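\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\A}{\mathbf{C}}
\newcommand{\Aco}{\mathbf{C'}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\Ht}{\mathbf{Ht}}
\newcommand{\Piv}{\mathbf{Piv}}
\newcommand{\Amb}{\mathbf{Amb}}
\newcommand{\Fun}{\mathbf{Fun}}
\newcommand{\Nil}{\mathbf{Nil}}
\newcommand{\Left}{\mathbf{Left}}
\newcommand{\Right}{\mathbf{Right}}
\newcommand{\Pair}{\mathbf{Pair}}
\newcommand{\In}{\mathbf{In}}
\newcommand{\inv}{\mathbf{inv}}
\newcommand{\False}{\mathbf{False}}
\newcommand{\Set}{{\downdownarrows}}
\newcommand{\apart}{\mathrel{\#}}
\newcommand{\eqdef}{\stackrel{\mathrm{Def}}{=}}
\newcommand{\eqmu}{\stackrel{\mu}{=}}
\newcommand{\sapp}{{\downarrow}}
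\newcommand{\CFP}{\mathrm{CFP}}

\title{Fields that need concurrent pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concurrent Gaussian elimination of Berger, Seisenberger, Spreen and Tsuiki
works over any represented field of real numbers with a test that diverges on
zero and otherwise returns a positive lower bound for the modulus. We ask when
its race for a pivot is indispensable for termination. Given a subfield $K$ of
$\RR$, we prove that all such representations of $K$ admit sequential pivoting
if and only if $K$ is uncountable, and that all of them yield Cauchy
approximations if and only if $\RR$ is algebraic over $K$. The sequential
programs may use fixed streams of constants. For the rationals, a representation
that needs concurrency can be defined and verified in Concurrent Fixed Point Logic.
\end{abstract}

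\section{Introduction}
\label{sec-intro}

In a logic for program extraction, a data type is specified by a predicate, and
its operations are obtained from proofs of closure properties. When a theorem is
proved for an unspecified predicate, the extracted program runs on every
implementation of the assumptions. Such a program may use a computational
resource that none of the familiar implementations requires. One would then like
to know whether there is any implementation that does.

Concurrency is a resource of this kind. Concurrent Fixed Point Logic
($\CFP$)~\cite{BTAmb}, an extension of Intuitionistic Fixed Point
Logic~\cite{BTIFP}, yields programs in which several threads race for a result.
In its first application, to infinite Gray code~\cite{Tsuiki}, the race is needed
because a digit of the input may be undefined.
In~\cite{BSST}, Berger, Seisenberger, Spreen and Tsuiki use a race to choose the
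pivots in Gaussian elimination. Their motive is efficiency. They work over a
\emph{constructive} field, whose elements have rational approximations, and there
a pivot can also be found sequentially.

However, their proof uses the approximations for a single purpose: to obtain a
test that diverges on $0$ and, on $x\neq 0$, returns some $k$ with
$|x|\ge 2^{-k}$. We call a represented field of reals with such a test an
\emph{apartness field}. The elimination program is correct over every apartness
field. Is there one over which pivots cannot be found without concurrency? And
does the test, conversely, give back the approximations?

We answer both questions in terms of the subfield $K\subseteq\RR$ that is
represented. No restriction is placed on the realizers, which may be partial and
of higher type.
\begin{itemize}
\item If $K$ is countable, then some apartness field representing $K$ needs
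concurrency: no Scott-continuous function finds a pivot. For the rationals, such
a field is definable in $\CFP$.
\item If $K$ is uncountable, then every apartness field representing $K$ has a
sequential pivoting program, with a stream of field elements as a parameter.
\item All apartness fields representing $K$ have rational approximations exactly
when $\RR$ is algebraic over $K$. Again the program uses fixed streams as parameters.
\end{itemize}
We also show that pivoting is the hardest use of concurrency in its class. Over
a field where it can be done without a race, so can every task of a simple
logical form that has one concurrent solution for all apartness fields.
The parameters above need not be computable, but they can be dispensed with if
Cauchy sequences can be converted into the field. In that case the field is
equivalent to the Cauchy reals. Our results concern termination and say nothing
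about running time. They also concern the choice of pivots rather than the
inverse matrix, which Cramer's rule delivers sequentially over any apartness field.

The closest earlier work on the need for parallelism deals with computations that
are independent of the representation. Boehm and Cartwright~\cite{BC},
Di~Gianantonio~\cite{DG}, and Escard\'o, Hofmann and Streicher~\cite{EHS} show that
real arithmetic is inherently parallel in such settings. Tucker and
Zucker~\cite{TZ} observe that a pivot cannot be a continuous single-valued function
of the real vector. Here the arithmetic of the counterexamples is sequential, and
the pivot may depend on the realizers. In constructive mathematics, pivoting
corresponds to the disjunctive Markov principle~\cite{Ishihara93}. On the side of
approximations, Hertling~\cite{Hertling} proved that the field operations, the
limit operator and the order determine the Cauchy representation of $\RR$.
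We assume no access to the order, and we treat all subfields.

Sect.~\ref{sec-real} recalls what we need about realizability, and
Sect.~\ref{sec-fields} introduces apartness fields. Sect.~\ref{sec-seq} shows how
races can be removed, and Sect.~\ref{sec-conc} constructs fields where they cannot.
Sect.~\ref{sec-approx} treats approximations.

\section{Realizability}
\label{sec-real}

We use the programs and the realizability interpretation of~\cite{BSST}, suppress
types, and reason classically about them. Programs are lambda terms with
recursion, case analysis, strict application $M\sapp N$, and the constructors
$\Nil$, $\Left$, $\Right$, $\Pair$ and $\Amb$. They denote elements of a Scott
domain $D$ which is built from these constructors and its own function space
$\Fun(D\to D)$. A program is \emph{sequential} if it does not contain $\Amb$. Its
free variables, called \emph{parameters}, may be bound to arbitrary elements of $D$.

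A \emph{finite datum} is a finite tree made of constructors and $\bot$. It is
\emph{total} if $\bot$ does not occur. Truth values, natural numbers and rational
numbers are coded by total finite data; in particular $0=\Left(\Nil)$.
We need three standard facts.
\begin{itemize}
\item[(D1)] The Scott topology of $D$ has a countable base. Application is
monotone and jointly continuous.
\item[(D2)] Total finite data are compact and maximal. Hence, if a continuous
function has such a value at some point, it has the same value throughout a
neighbourhood of that point.
\item[(D3)] There is a deterministic, effective reduction relation that preserves
denotations and brings a closed program into weak head normal form exactly when
its denotation is not $\bot$ \cite[Lemma~3.1]{BTAmb}. It treats $\Amb$ as an
ordinary constructor. Hence it is semi-decidable whether a finite datum lies below
the denotation of a closed program.
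\end{itemize}

Quantifiers are realized uniformly, that is, without passing witnesses, and Harrop
formulas carry no computational content. The $i$-th member of a finite disjunction
is marked by $\In_i\eqdef\lambda a.\,\Right^{i-1}(\Left(a))$.
For a non-computational formula $B$, an element $a$ realizes the
\emph{restriction} $A|_B$ if $B$ implies $a\neq\bot$, and $a\neq\bot$ implies that
$a$ realizes $A$. A realizer of $\Set_k(A)$ has the form $\Amb(a_1,\ldots,a_m)$
with $1\le m\le k$, where some $a_i$ is defined and every defined $a_i$ realizes
$A$. It describes a race of at most $k$ threads. A succession of races is described by
\[ \Set^*_k(A)\eqmu\Set_k(A\lor\Set^*_k(A))\,. \]
Thus, if we start at a realizer of $\Set_k^*(A)$, repeatedly pick a defined
argument of $\Amb$, and continue with $d$ whenever it is $\Right(d)$, we always
end with some $\Left(b)$ such that $b$ realizes $A$.

We call a formula \emph{realizable} if some element of $D$ realizes it. So a
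formula that is not realizable has no program, whatever parameters or continuous
primitives, such as parallel or, one allows. In the positive results we give
sequential programs and list their parameters.

\section{Apartness fields}
\label{sec-fields}

The formula $x\apart 0$ stands for $\exists k\in\NN\,|x|\ge 2^{-k}$. Its
realizers are the numbers $k$ with this property, which we call \emph{witnesses}.
The predicates $\QQ$, $\A$ and $\Aco$ are as in~\cite{BSST}. A realizer of
$\QQ(x)$ is a code of the rational number $x$. A realizer of $\A(x)$ is a sequence
of rationals with $|x-q_i|\le 2^{-i}$, given as a function. A realizer of
$\Aco(x)$ is such a sequence given as a stream; we call it a \emph{Cauchy stream}
for $x$. Sequential programs translate between $\A$ and $\Aco$.

A \emph{field} $F$ consists of a subfield $|F|$ of $\RR$, the \emph{carrier}, a
nonempty set of realizers of $F(x)$ for each $x\in|F|$, and elements of $D$ that
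implement $0$, $1$, $+$, $-$, $\cdot$ and inversion on realizers. Inversion needs
a witness: if $a$ realizes $F(x)$ and $|x|\ge 2^{-k}$, then $\inv(a,k)$ realizes
$F(1/x)$. We write $a+b$, $a^2$, and so on for the operations on realizers, and
speak of ``a realizer of $x$'' when $F$ is clear. The field is
\emph{constructive} if $F\subseteq\A$ is realizable. These are the semantic
counterparts of the notions in~\cite{BSST}, where provability is required.

A \emph{weak test} is a realizer $w$ of $\forall x\in F\,(x\neq0\to x\apart0)$.
It is a \emph{test} if it even realizes
\begin{equation}
\label{eq-test}
\forall x\in F\ (x\apart 0)|_{x\neq 0}\,,
\end{equation}
that is, if in addition $w\,a=\bot$ for all realizers $a$ of $0$. An
\emph{apartness field} is a field together with a test. By a program \emph{over}
$F$ we mean one that has the operations of $F$ and the (weak) test among its
parameters. A weak test also gives upper bounds. If $a$ realizes $x$ and
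\begin{equation}
\label{eq-upper}
u(a)\eqdef w\,(\inv(1+a^2,0))\,,
\end{equation}
then $u(a)$ is a natural number and $|x|\le 1+x^2\le 2^{u(a)}$.

Constructive fields satisfy~(\ref{eq-test}) by \cite[Lemma~6]{BSST}. The proof of
Gaussian elimination \cite[Theorem~3]{BSST} makes no other use of constructivity.
Its pivoting step is the concurrent version of
\[
\Piv_n\ \eqdef\ \forall x_1,\ldots,x_n\in F\,
 \Bigl(\neg\bigwedge_{i}x_i=0\ \to\ \bigvee_{i}x_i\apart 0\Bigr)\,.
\]
We write $\Piv_n[\Set_k]$ and $\Piv_n[\Set_k^*]$ for this formula with the
respective operator in front of the disjunction. We say that $F$ \emph{needs
concurrency} if $\Piv_2$ is not realizable.

\begin{lemma}
\label{lem-two}
Over every apartness field, $\Piv_n[\Set_n]$ and $\Piv_n[\Set_2^*]$ are realized
by programs that do not depend on the field.
\end{lemma}
\begin{proof}
The first program is that of \cite[Lemma~8]{BSST}. It returns
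\[ \Amb(\In_1\sapp(w\,a_1),\ldots,\In_n\sapp(w\,a_n))\,. \]
For the second we borrow the sums of squares from the remarks after
\cite[Lemma~7]{BSST}. If $n=1$, call $w$. Otherwise divide the entries into two
nonempty groups and race the tests of the two sums of squares. At least one
thread terminates, and a terminating thread identifies a group with a nonzero
entry. Continue recursively with that group.
\end{proof}

So two threads at a time always suffice. The question is whether one does.

\section{Sequential pivoting}
\label{sec-seq}

A sequential program cannot interrupt a call of $w$, since $w$ and the realizers
are black boxes. We therefore look for a replacement that comes in terminating
instalments. A \emph{probe} for $F$ is an element $\pi\in D$ such that, whenever
$a$ realizes $x$, every $\pi(a,m)$ with $m\in\NN$ is a truth value, and
\[ x\neq0\quad\Longleftrightarrow\quad \pi(a,m)\hbox{ is true for some }m\,. \]

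\subsection{Null sequences}

A \emph{null sequence} of $F$ is a sequence of realizers $e_m$ of numbers
$\varepsilon_m$ with $0<|\varepsilon_m|\le2^{-m}$ that converges in $D$ to a
realizer $e$ of $0$. We pass it to programs as a stream.

\begin{lemma}
\label{lem-probe}
Let $F$ be a field with a weak test $w$ and a null sequence $(e_m)$. Then
\begin{equation}
\label{eq-probe}
\pi(a,m)\ \eqdef\ \bigl(\,w\,(a^2+e_m^2)<2m\,\bigr)
\end{equation}
is a probe.

Given any probe $\pi$, the following sequential program realizes $\Piv_n$:
run through all pairs $(m,i)$ until $\pi(a_i,m)$ is true, then return $\In_i(w\,a_i)$.
\end{lemma}
\begin{proof}
Let $a$ realize $x$. Since $x^2+\varepsilon_m^2\neq0$, the value
$k_m\eqdef w\,(a^2+e_m^2)$ is a natural number, and
$2^{-k_m}\le x^2+2^{-2m}$. If $x=0$, this gives $k_m\ge2m$ for all $m$.
If $x\neq0$, then $a^2+e^2$ realizes a nonzero number, so $k\eqdef w\,(a^2+e^2)$
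is a natural number as well. By (D1) and (D2), $k_m=k$ for almost all $m$.
Hence $k_m<2m$ for large $m$.

In the pivoting program every call of $\pi$ terminates. Some call succeeds, since
some $x_i$ is nonzero, and $w$ is then applied to a realizer of a nonzero number.
\end{proof}

\emph{Remark.} Extracting a decision from the behaviour of a continuous function
along a convergent sequence is a familiar device of constructive analysis; see
Ishihara~\cite{Ishihara91}. What makes it work here is that the perturbed argument
$x^2+\varepsilon_m^2$ is never zero, while the size of its witness still betrays $x$.

\medskip
We call $F$ \emph{discrete} if some open subset of $D$ contains all realizers of
$0$ and no realizer of a nonzero number. Let
\[ G_F\eqdef\{(a,x)\in D\times\RR\mid a\hbox{ realizes }F(x)\}\,. \]

\begin{lemma}
\label{lem-null}
\begin{itemize}
\item[(a)] Every field with uncountable carrier has a null sequence.
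\item[(b)] Every apartness field that is not discrete has a null sequence.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Fix a countable base of $D\times\RR$. Say that a basic set $U$ \emph{isolates}
$z$ if $\emptyset\neq U\cap G_F\subseteq D\times\{z\}$. A basic set isolates at
most one number, so some $z\in|F|$ is isolated by none. Let $c$ realize $z$.
Every neighbourhood of $(c,z)$ contains some $(c',z')\in G_F$ with $z'\neq z$.
Therefore there are $(c_m,z_m)\in G_F$ with $c_m\to c$ and
$0<|z_m-z|\le2^{-m}$. The realizers $e_m\eqdef c_m-c$ converge to $c-c$, which
realizes $0$.

(b) If every realizer of $0$ had a neighbourhood without realizers of nonzero
numbers, the union of these neighbourhoods would show that $F$ is discrete. So
there are $(c_m,z_m)\in G_F$ with $z_m\neq0$ such that $c_m$ converges to a
realizer $c$ of $0$.

No number $z\neq0$ occurs infinitely often among the $z_m$. Indeed, if $b$
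realizes $z$, then $w\,(c-b)$ is a natural number. Hence $w\,(c_m-b)\neq\bot$, and
so $z_m\neq z$, for almost all $m$. Moreover, the $z_m$ are bounded, because
$u(c_m)=u(c)$ for almost all $m$. Passing to a subsequence, we may therefore
assume $0<|z_m-z_{m+1}|\le2^{-m}$. Now $e_m\eqdef c_m-c_{m+1}$ converges to $c-c$.
\end{proof}

\begin{corollary}
\label{cor-discrete}
If an apartness field $F$ needs concurrency, then $|F|$ is countable and
$\forall x\in F\ \Set_2(x=0\lor x\apart0)$ is realizable.
\end{corollary}
\begin{proof}
By Lemmas~\ref{lem-probe} and~\ref{lem-null}, $|F|$ is countable and $F$ is
discrete. Let $O$ be an open set showing the latter. The function $\chi$ with
value $\Left(\Nil)$ on $O$ and $\bot$ elsewhere is continuous, and
$\lambda a.\,\Amb(\chi\,a,\Right\sapp(w\,a))$ is the required realizer.
\end{proof}

Thus a field that needs a race for pivoting is one in which a race can do much
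more, namely decide equality.

\subsection{Elimination of races}

A probe removes other races too. Call a formula \emph{simple} if it is built with
$\land$, $\lor$ and $\exists$ from formulas $\NN(t)$, formulas $F(t)$, and Harrop
formulas that do not contain $F$. We consider specifications
\begin{equation}
\label{eq-spec}
\forall x_1,\ldots,x_n\in F\ \bigl(H(\vec x)\to\Set_k^*(A(\vec x))\bigr)
\end{equation}
where $A$ is simple and $H$ is a Harrop formula not containing $F$. A closed
program is \emph{uniform} for~(\ref{eq-spec}) if, for every apartness field, it
realizes~(\ref{eq-spec}) when applied to the operations and the test. By soundness,
a $\CFP$ proof of~(\ref{eq-spec}) from the closure properties of a field
and~(\ref{eq-test}), with $F$ a predicate variable, yields a uniform program.

\begin{theorem}[Elimination]
\label{thm-elim}
If~(\ref{eq-spec}) has a uniform program, then there is a sequential program that,
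over every apartness field with a probe $\pi$ as additional parameter, realizes
\begin{equation}
\label{eq-spec1}
\forall x_1,\ldots,x_n\in F\ \bigl(H(\vec x)\to A(\vec x)\bigr)\,.
\end{equation}
\end{theorem}
\begin{proof}
Let $M$ be uniform, let $\vec a$ realize $\vec x$, and assume that $H(\vec x)$ is
realized. We run $M$ over an auxiliary field $E$ whose realizers are natural numbers.

For a polynomial $P\in\mathbb{Z}[X_1,\ldots,X_n]$, let $P(\vec a)$ be the realizer
of $P(\vec x)$ computed with the operations of $F$. For polynomials $P,Q$ and
$m\in\NN$ set
\[
\omega(P,Q,m)\eqdef\begin{cases}
1+w\,(P(\vec a))+u(Q(\vec a))&\hbox{if $\pi(P(\vec a),m)$ is true,}\\
0&\hbox{otherwise.}
\end{cases}
\]
After coding, $\omega$ is a total function on the natural numbers, and it is
computed by a sequential program from $\vec a$ and the parameters.

The carrier of $E$ is $\mathbb{Q}(\vec x)$. The realizers of $E(y)$ are the codes
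of pairs $(P,Q)$ with $Q(\vec x)\neq0$ and $y=P(\vec x)/Q(\vec x)$. The operations
are the closed programs for calculating with fractions. On $(P,Q)$, the test
searches for the first nonzero member of
$\omega(P,Q,0),\omega(P,Q,1),\ldots$ and returns it. This search diverges if
$y=0$, and otherwise it returns a witness, by~(\ref{eq-upper}). So $E$ is an
apartness field.

Apply $M$ to the operations and the test of $E$, and to the codes of
$(X_1,1),\ldots,(X_n,1)$. The result $d$ realizes $\Set_k^*(A(\vec x))$ with $E$
in place of $F$. It is the denotation of a program whose only parameter is
$\omega$. Replacing $\omega$ by the table of its first $l$ values, undefined
elsewhere, we get a closed program with denotation $d_l$. By continuity,
$d=\bigsqcup_l d_l$. By (D3) and compactness of finite data, a sequential program
can therefore enumerate the finite data below $d$, using only terminating calls of
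$\omega$.

Some path through the races of $d$ ends in $\Left(b)$, and every such $b$ realizes
$A(\vec x)$ over $E$. Since $A$ is simple, every such $b$ is a total finite datum.
So we search the enumeration for a datum that contains a path ending in $\Left(b)$
with $b$ total. The search succeeds. As $b$ is maximal, it is the actual end of
that path in $d$. Finally, following the structure of $A$, we replace in $b$ each
realizer $(P,Q)$ of a subformula $E(t)$ by
$P(\vec a)\cdot\inv(Q(\vec a),w\,(Q(\vec a)))$. The result realizes $A(\vec x)$ over $F$.
\end{proof}

\begin{corollary}
\label{cor-complete}
For an apartness field $F$ the following are equivalent.
\begin{itemize}
\item[(a)] $\Piv_2$ is realizable.
\item[(b)] $F$ has a probe.
\item[(c)] Whenever~(\ref{eq-spec}) has a uniform program, (\ref{eq-spec1}) is
realizable over $F$.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm-elim} shows that (b) implies (c), and Lemma~\ref{lem-two} that
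(c) implies (a). Let $p$ realize $\Piv_2$. If $|F|$ is uncountable, (b) holds by
Lemmas~\ref{lem-probe} and~\ref{lem-null}. Otherwise, list the nonzero elements
as $z_0,z_1,\ldots$ and choose realizers $b_0,b_1,\ldots$ for them. If $a$ realizes
$x$, then $p(a,a-b_m)$ selects a pivot, since $x$ and $x-z_m$ are not both zero.
Let $\pi(a,m)$ be true when the first entry is selected. This never happens if
$x=0$, and it must happen if $x=z_m$.
\end{proof}

\subsection{Realizers without functions}

The next lemma explains why one does not meet the need for concurrent pivoting
among fields of digit streams. It rests on the sequentiality of the programming
language, the property that also excludes parallel or~\cite{Plotkin}.

\begin{lemma}
\label{lem-data}
Let $F$ be an apartness field whose realizers are trees, possibly infinite and
partial, over $\Nil$, $\Left$, $\Right$ and $\Pair$. Assume that addition,
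multiplication and the test are closed programs. Then $\Piv_2$ is realized by a
sequential program with a set of natural numbers as an oracle.
\end{lemma}
\begin{proof}
Let $N$ be the closed program $\lambda a\,\lambda b.\,w\,(a^2+b^2)$. Given $a$ and
$b$, an interpreter reduces $N\,a\,b$ with placeholders for the subtrees of $a$ and
$b$. When the next step needs the head constructor of a placeholder, the
interpreter inspects that position of the input and records what it finds.

Let $a,b$ realize $x,y$, not both zero. By continuity, $N\,a_0\,b_0\neq\bot$ for
some finite data $a_0\sqsubseteq a$ and $b_0\sqsubseteq b$. By (D3), the reduction
of $N\,a_0\,b_0$ reaches a weak head normal form, so it never needs a leaf $\bot$
of $a_0$ or $b_0$. The interpreter follows the same steps. Hence it stops, having
recorded finite data $s\sqsubseteq a$ and $t\sqsubseteq b$. These steps also apply
to $N\,s\,t$, so $N\,s\,t\neq\bot$.

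Let $Z$ be the set of codes of finite data that lie below a realizer of $0$. If both
$s$ and $t$ were in $Z$, then by monotonicity $w$ would be defined on a realizer of
$0$. So either $s\notin Z$, in which case $x\neq0$ and we return $\In_1(w\,a)$, or
else $t\notin Z$, in which case $y\neq 0$ and we return $\In_2(w\,b)$.
\end{proof}

\section{Concurrent pivoting}
\label{sec-conc}

We call a field \emph{opaque} if some realizer of $0$ and some realizer of $1$
have a common upper bound in $D$.

\begin{lemma}
\label{lem-opaque}
An opaque apartness field needs concurrency. Over such a field, $\Piv_n[\Set_k]$
is realizable if and only if $k\ge n$.
\end{lemma}
\begin{proof}
Let $a_0$ and $a_1$ realize $0$ and $1$, and let $a_0,a_1\sqsubseteq a_*$.
If $p$ realizes $\Piv_2$, then $p(a_1,a_0)$ has the form $\In_1(l)$ and
$p(a_0,a_1)$ has the form $\In_2(l')$. Both are below $p(a_*,a_*)$, which is impossible.

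Let $p$ realize $\Piv_n[\Set_k]$. On the input with $a_1$ in position $i$ and $a_0$
elsewhere, $p$ returns a term $\Amb(\ldots)$ with an argument of the form
$\In_i(l_i)$. By monotonicity, $p(a_*,\ldots,a_*)$ is a term $\Amb(\ldots)$ with at
most $k$ arguments, and each of $\In_1(l_1),\ldots,\In_n(l_n)$ is below one of them.
No two of these $n$ elements have a common upper bound, so $k\ge n$.
The converse is Lemma~\ref{lem-two}.
\end{proof}

To obtain opaque fields we hide a number in a functional which lets its user run a
computation on the number, but reports only whether that computation terminates.
This is the embedding of a space into its continuations with answers in
Sierpi\'nski space~\cite{Taylor}. The witnesses are supplied separately, by a bound
that is too coarse to reveal the number. We set
\[ \sigma(d)\eqdef(\lambda c.\,0)\sapp d\,,\qquad
   h_r\eqdef\lambda\kappa.\,\sigma(\kappa\,r)\,. \]
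Thus $\sigma(d)$ is $\bot$ if $d=\bot$ and is the numeral $0$ otherwise. All $h_r$
lie below $\lambda\kappa.\,0$.

\begin{lemma}
\label{lem-countable}
Every countable subfield $K$ of $\RR$ is the carrier of an opaque apartness field.
Its operations and its test are sequential programs with total number-theoretic
functions as parameters.
\end{lemma}
\begin{proof}
Let $x_0,x_1,\ldots$ list $K$ without repetition. The realizers of $x_i$ are the
elements $\Pair(m,h_i)$ with $m\ge i$. For ${\circ}\in\{+,-,\cdot\}$, let
$g_\circ(i,j)$ be the index of $x_i\circ x_j$. We define
$\Pair(m,h)\circ\Pair(m',h')$ as
\[
\Pair\Bigl(\max_{i\le m,\ j\le m'}g_\circ(i,j),\ \
 \lambda\kappa.\,h\,(\lambda i.\,h'\,(\lambda j.\,\kappa\,(g_\circ(i,j))))\Bigr)\,.
\]
If $h=h_i$ and $h'=h_j$, the second component is $h_{g_\circ(i,j)}$, because
$\sigma(\sigma(d))=\sigma(d)$. Inversion is defined in the same way from the index
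function of $x\mapsto1/x$, extended by $0\mapsto 0$.

Let $l(m)$ be a common witness for all nonzero $x_i$ with $i\le m$. Let
$\kappa_0\,i$ be $\Nil$ if $x_i\neq0$ and $\bot$ otherwise. Then
\[ w\,(\Pair(m,h))\eqdef(\lambda c.\,l(m))\sapp(h\,\kappa_0) \]
is a test. If $m$ exceeds the indices of $0$ and $1$, both numbers have realizers
below $\Pair(m,\lambda\kappa.\,0)$.
\end{proof}

\begin{theorem}[Pivoting]
\label{thm-pivot}
Let $K$ be a subfield of $\RR$. There is an apartness field with carrier $K$ that
needs concurrency if and only if $K$ is countable.

Over every field with uncountable carrier and a weak test, $\Piv_n$ is realized by
a sequential program whose only further parameter is a null sequence.
\end{theorem}
\begin{proof}
For countable $K$ use Lemmas~\ref{lem-opaque} and~\ref{lem-countable}. For
uncountable $K$ use Lemmas~\ref{lem-probe} and~\ref{lem-null}(a).
\end{proof}

For the rationals, the construction can be carried out within the logic. Let
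$\Ht(x,m)$ say that $x=r/s$ for some integers $r,s$ with $|r|\le m$ and
$1\le s\le m$. We define
\begin{align*}
[p]&\eqdef(p\neq0\lor\False)|_{p\neq0}\\
\WW(x)&\eqdef\forall p\,\bigl((\QQ(x)\to[p])\to[p]\bigr)\\
\BB(x)&\eqdef\exists m\in\NN\,\neg\neg\Ht(x,m)\\
\QQ^*(x)&\eqdef\BB(x)\land\WW(x)
\end{align*}
where $p$ ranges over real numbers. The only realizer of $[p]$ is $\Left(\Nil)$ if
$p\neq0$, and $\bot$ if $p=0$. As in~\cite{BSST}, true non-computational formulas
are admitted as axioms; we use $\neg\neg(x\le y)\to x\le y$.

\begin{lemma}
\label{lem-definable}
$\CFP$ proves that $\QQ^*$ is a field satisfying~(\ref{eq-test}). This field is
opaque and its carrier is the set of rational numbers.
\end{lemma}
\begin{proof}
Clearly $\QQ\subseteq\WW$. Assume $\WW(x)$, $\WW(y)$ and $\QQ(x\circ y)\to[p]$,
where ${\circ}\in\{+,-,\cdot\}$. Since $\QQ$ is a field,
$\QQ(x)\to(\QQ(y)\to[p])$. Using $\WW(y)$ we get $\QQ(x)\to[p]$, and using $\WW(x)$
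we get $[p]$. Hence $\WW(x\circ y)$. Inversion is similar. Furthermore,
$\Ht(x,m)$ and $\Ht(y,m')$ imply $\Ht(x\circ y,2mm')$, and for $x\neq0$,
$\Ht(x,m)$ implies $\Ht(1/x,m)$. These implications persist under double negation.
As $\Ht(0,1)$ and $\Ht(1,1)$ hold, $\QQ^*$ is a field.

To prove~(\ref{eq-test}), we first show $\QQ(x)\to[x]$. From $\QQ(x)$ we obtain
$x=0\lor x\neq0$. In the first case, $[x]$ follows by the rules (Rest-efq) and
(Rest-antimon) of~\cite{BSST}. In the second it follows by (Rest-return).
Instantiating $p$ by $x$, we conclude $\WW(x)\to[x]$. Next, $\Ht(x,m)$ and $x\neq0$
imply $|x|\ge1/m\ge2^{-m}$. By the stability of $\le$, $\BB(x)$ therefore implies
$(x\neq0\lor\False)\to x\apart0$. Now (Rest-return) and (Rest-bind) turn $[x]$ into
$(x\apart0)|_{x\neq0}$.

The formula $\BB(x)$ is realizable exactly for rational $x$. If $r$ realizes
$\QQ(x)$, then $h_r$ realizes $\WW(x)$, since $\sigma$ fixes the realizers of
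$[p]$. So the carrier is as claimed, and $0$ and $1$ have realizers below
$\Pair(1,\lambda\kappa.\,0)$.
\end{proof}

\emph{Remarks.} The Gaussian elimination of~\cite{BSST} thus runs over $\QQ^*$
with closed programs for all operations. Yet no continuous function chooses a
pivot in the first column for both $2\times2$ permutation matrices, and
Lemma~\ref{lem-opaque} shows that a single race for a pivot among $n$ numbers
needs all $n$ threads.

The witnesses in~(\ref{eq-test}) are essential for Theorem~\ref{thm-pivot}. Let
$\WW'$ be defined like $\WW$, with $\A$ in place of $\QQ$. By the proof above,
$\WW'$ is an opaque field, and its carrier is $\RR$. It satisfies
$\forall x\in\WW'\,[x]$, since $\A(x)\to[x]$ follows from \cite[Lemma~6]{BSST}. So it
has a test that terminates exactly on the nonzero numbers but returns no witness.
By the monotonicity argument of Lemma~\ref{lem-opaque}, no continuous function
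selects a nonzero member of a nonzero pair over $\WW'$.

\section{Approximation}
\label{sec-approx}

We turn to the converse of \cite[Lemma~6]{BSST}. A test is used here to rule out
values, and the value that remains is then located by compactness. This last step
is the standard computation of unique choice in a compact space~\cite{BBP}. The
difficulty lies in ruling out every wrong value without ever testing a zero.

A \emph{dense sequence} of $F$ is a sequence of pairs $(b_j,\beta_j)\in G_F$ whose
closure in $D\times\RR$ contains, for each $y\in|F|$, at least one pair
$(b,y)\in G_F$. Every field has one, since $G_F$ has a countable base. We pass it
to programs as the stream of the $b_j$ together with Cauchy streams for the $\beta_j$.

\begin{lemma}
\label{lem-approx}
Let $F$ be a field with a weak test such that $\RR$ is algebraic over $|F|$. Then
$F\subseteq\A$ is realized by a sequential program over $F$ whose further
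parameters are a null sequence and a dense sequence.
\end{lemma}
\begin{proof}
The carrier is uncountable, so a null sequence $(e_m)$ with limit $e$ exists. Let
$a$ realize $x$. For a tuple $J=(j_0,\ldots,j_d)$, let
$P_J\eqdef\sum_i\beta_{j_i}T^i$, and let $P_J(a)\eqdef\sum_i b_{j_i}\cdot a^i$ be the
corresponding realizer of $P_J(x)$. We set
\begin{align*}
k(J,m)&\eqdef w\,(P_J(a)^2+e_m^2)\,,\\
V(J,m)&\eqdef\{y\in\RR\mid P_J(y)^2+2^{-2m}<2^{-k(J,m)}\}\,.
\end{align*}
Each $k(J,m)$ is a natural number, and each $V(J,m)$ is open.

\paragraph{Claim.} The union of the sets $V(J,m)$ is $\RR\setminus\{x\}$.

\medskip
We have $2^{-k(J,m)}\le P_J(x)^2+\varepsilon_m^2\le P_J(x)^2+2^{-2m}$, so
$x\notin V(J,m)$. Let $y\neq x$, and let $P=\sum_{i\le d}\gamma_iT^i$ be the
minimal polynomial of $y$ over $|F|$. Then $P(x)\neq0$, since otherwise $P=T-x$.
Choose realizers $c_i$ of $\gamma_i$ such that $(c_i,\gamma_i)$ lies in the closure
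of the dense sequence. Then
\[ k\eqdef w\,\Bigl(\bigl(\textstyle\sum_i c_i\cdot a^i\bigr)^2+e^2\Bigr) \]
is a natural number. Let each $(b_{j_i},\beta_{j_i})$ lie in a sufficiently small
neighbourhood of $(c_i,\gamma_i)$, and let $m$ be sufficiently large. Then
$k(J,m)=k$ by (D1) and (D2). Also $P_J(y)^2+2^{-2m}<2^{-k}$, because $P(y)=0$.
Thus $y\in V(J,m)$, which proves the Claim.

The maximum of $P_J^2$ on a closed interval with rational endpoints is computable
from the Cauchy streams of the coefficients. Hence a sequential program can
enumerate the closed rational intervals that are contained in some $V(J,m)$, and it
makes only terminating calls of $w$. By the Claim, these intervals avoid $x$ and
their interiors cover $\RR\setminus\{x\}$.

Given $l\in\NN$, we search for a rational $q$ and finitely many of these intervals
which, together with $[q-2^{-l},q+2^{-l}]$, cover $[-2^{u(a)},2^{u(a)}]$. By
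compactness, such intervals exist for every $q$ with $|x-q|<2^{-l}$, so the search
terminates. Since $x\in[-2^{u(a)},2^{u(a)}]$ and none of the enumerated intervals
contains $x$, the number $q$ that is found satisfies $|x-q|\le2^{-l}$.
\end{proof}

A transcendental number defeats this method, because no nonzero polynomial over the
field vanishes at it. We now turn this into a counterexample.

\begin{lemma}
\label{lem-shadow}
If $\RR$ is not algebraic over the subfield $K$, then there is an apartness field
with carrier $K$ that is not constructive. Its operations and its test are closed
sequential programs.
\end{lemma}
\begin{proof}
Let $\theta\in\RR$ be transcendental over $K$. If $P\in K(T)$ is a rational
function without a pole at $0$, we call the real number $P(\theta)$ a
\emph{shadow} of $P(0)$. Shadows have the following properties.
\begin{itemize}
\item[(1)] The numbers $x+q\theta$ with $q$ rational are shadows of $x\in K$. So
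$x$ is a shadow of itself, and its shadows are dense in $\RR$.
\item[(2)] For ${\circ}\in\{+,-,\cdot\}$, if $x',y'$ are shadows of $x,y$, then
$x'\circ y'$ is a shadow of $x\circ y$.
\item[(3)] If $x'$ is a shadow of $x\neq0$, then $x'\neq0$ and $1/x'$ is a shadow
of $1/x$.
\end{itemize}
For (3), note that $P(0)\neq0$ implies $P\neq0$, hence $P(\theta)\neq0$, and that
$1/P$ has no pole at $0$.

A realizer of $F(x)$ is a finite list of Cauchy streams for shadows of $x$, at
least one of which is a stream for $x$ itself. Let $\varphi$ be a closed sequential
test for $\Aco$, as provided by \cite[Lemma~6]{BSST}. The constants are lists of
length one. A binary operation is applied to all pairs of entries of the two lists.
Inversion is applied to each entry, with the witness given by $\varphi$. By (2) and
(3) these operations are correct. The test evaluates $\varphi$ on all entries and
then returns the maximum. If $x=0$, it diverges on the stream for $x$. If $x\neq0$,
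it terminates by (3), and the maximum is a witness for $x$.

By (1), the number $1$ has a shadow $y<-1$. Choose Cauchy streams $f$ for $1$ and $g$
for $y$ with $|1-f_i|<2^{-i}$ and $|y-g_i|<2^{-i}$ for all $i$. The list $[f,g]$
realizes $F(1)$. For each $l$ there is $\delta>0$ such that the first $l$ terms of
$f$ extend to a Cauchy stream for any number within $\delta$ of $1$, and likewise
for $g$ and $y$. Choose a rational $y'<-1$ within $\delta$ of $y$ and, by (1), a
shadow $x'$ of $y'$ within $\delta$ of $1$. Extend the two initial segments to
streams $f'$ for $x'$ and $g'$ for $y'$. Then $[f',g']$ realizes $F(y')$.

As $l$ grows, these realizers of numbers below $-1$ converge to $[f,g]$. By (D2), a
realizer of $F\subseteq\A$ would give the same approximation with error at most
$1/2$ for $1$ and for some number below $-1$. This is impossible.
\end{proof}

\begin{theorem}[Approximation]
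\label{thm-approx}
Let $K$ be a subfield of $\RR$. Every apartness field with carrier $K$ is
constructive if and only if $\RR$ is algebraic over $K$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem-approx} and~\ref{lem-shadow}.
\end{proof}

If the field contains the Cauchy reals, the parameters can be computed.

\begin{corollary}
\label{cor-maximal}
Let $F$ be a field with a weak test, and let $\iota$ realize $\Aco\subseteq F$. Then
$F\subseteq\A$ and $\Piv_n$ are realized by sequential programs over $F$ whose only
further parameter is $\iota$.
\end{corollary}
\begin{proof}
The carrier is $\RR$. Let $z_m$ be the stream with $m$ zeros followed by the
constant $2^{-m}$. It is a Cauchy stream for $2^{-m}$, and the $z_m$ converge to the
stream of zeros. So $e_m\eqdef\iota\,z_m$ is a null sequence.

Let $s_0,s_1,\ldots$ be an effective list of all eventually constant Cauchy
streams, and let $\beta_j$ be the final value of $s_j$. Given $y\in\RR$, choose a
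Cauchy stream $f$ for $y$ with $|y-f_i|<2^{-i}$ for all $i$. Every initial segment
of $f$, continued by any rational sufficiently close to $y$, is one of the $s_j$.
Hence $(\iota\,f,y)$ lies in the closure of the pairs $(\iota\,s_j,\beta_j)$, which
therefore form a dense sequence. Now apply Lemmas~\ref{lem-probe} and~\ref{lem-approx}.
\end{proof}

\emph{Remark.} Theorems~\ref{thm-pivot} and~\ref{thm-approx} divide the subfields
of $\RR$ into three classes, and the middle one is not empty. If we remove one
element from a transcendence basis of $\RR$, the rest generates an uncountable
field over which $\RR$ is transcendental. Every apartness field with this carrier
has sequential pivoting, although the field of Lemma~\ref{lem-shadow} cannot even
distinguish $1$ from the numbers below $-1$.

\section{Conclusion}
\label{sec-conclusion}

The proof of concurrent Gaussian elimination in~\cite{BSST} applies to more fields
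than it was stated for, and for some of them the race is required for termination.
Such fields exist on every countable subfield of $\RR$ and on no other. If their
operations and their test are closed programs, their realizers cannot all be plain
trees. On an uncountable carrier the witnesses returned by the test are
informative enough to replace the race, given one null sequence. They are
guaranteed to determine approximations precisely when every real number is
algebraic over the carrier.

The positive results use the continuity of realizers, so they are theorems about the
realizability model rather than derivations in $\CFP$. We have not determined when
the null sequence can be omitted, apart from the case of
Corollary~\ref{cor-maximal}. The probe~(\ref{eq-probe}) also depends on the fact
that a sum of real squares vanishes only trivially. It would be interesting to know
what takes its place for subfields of the complex numbers that are given without
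conjugation.

\end{document}
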